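# Denoising min-plus matrices of bounded rank at a near-optimal rate in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times m$ matrix of min-plus factor rank at most $d$ from a copy corrupted by Gaussian noise of known level $\sigma$. For every fixed $d$ we give a randomized polynomial-time estimator with squared Frobenius error $\sigma^2(n+m)$, up to a polylogarithmic factor depending on $d$. This is optimal up to that factor and needs no assumption on the two matrix factors. We apply the method to shortest path distances in networks with few hubs, and to completion from bounded, uniformly sampled observations. The estimator returns a matrix and not a factorization. For $d\ge7$ this is unavoidable unless NP = RP. Under the planted clique conjecture, the error of an efficient estimator must grow at least exponentially in $d$ when $d$ is of logarithmic size.

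## 1 Introduction

In the min-plus semiring, addition is the minimum and multiplication is the ordinary sum. The product of $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{d\times m}$ is therefore
$$(A\boxtimes B)_{ij}=\min_{1\le k\le d}(a_{ik}+b_{kj}).$$
It records the distances from $n$ sources to $m$ destinations when every route uses one of $d$ hubs. We write $\mathcal F_d$ for the set of these products, the matrices of *factor rank*, or Barvinok rank, at most $d$ [6]. Allowing infinite entries in the factors produces no further finite matrices, and a change of sign transfers all our results to the max-plus semiring. Throughout, $N=n+m$.

Hook [8, Section 4] proposed the following inverse problem for networks.

**Problem 1.1.** Given $C=\Theta+\zeta$, where $\Theta\in\mathcal F_d$ is unknown and $\zeta$ has independent $\mathcal N(0,\sigma^2)$ entries, infer $\Theta$ or its factors.

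The maximum likelihood estimate minimizes $\|C-A\boxtimes B\|_F$. Hook attacks this minimization by alternating regression and Newton iterations [7, 8]. Gradient methods appear in [11], and methods for the max-times semiring in [10]. We know of no statistical guarantee for these algorithms. There is also a serious obstacle: Shitov [20] proved that membership of $\mathcal F_d$ is NP-complete for each $d\ge7$, so the minimum residual cannot be approximated within any factor unless P = NP. Classical low-rank approximation does not get around this.

**Example 1.2.** The $n\times n$ matrix $\theta_{ij}=\lambda\min\{i,j\}$, with $\lambda>0$, belongs to $\mathcal F_2$. Its inverse is tridiagonal with norm at most $4/\lambda$, so all its singular values are at least $\lambda/4$. For large $\lambda$, a truncated singular value decomposition has to keep every component, and then it removes no noise.

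Our main result is that $\Theta$ can nevertheless be estimated efficiently, almost as well as by any method at all.

**Theorem 1.3.** *For every $d\ge1$ there are a constant $K_d$ and a randomized algorithm with the following property. Let $\Theta\in\mathbb R^{n\times m}$ be arbitrary and let $C=\Theta+\zeta$, where the entries of $\zeta$ are independent centred Gaussians of variance at most $\sigma^2$. Given $C$ and $\sigma>0$, the algorithm returns $\hat\Theta\in\mathbb R^{n\times m}$ such that, with probability at least $1-N^{-2}$,*
$$\|\hat\Theta-\Theta\|_F\le\inf_{M\in\mathcal F_d}\|M-\Theta\|_F+K_d\,\sigma(\log N)^{4d+3}\sqrt N .$$
*Its expected running time is polynomial in the input size, with an exponent independent of $d$.*

The set $\mathcal F_1\subseteq\mathcal F_d$ is a linear space of dimension $N-1$. Hence every estimator for Problem 1.1 has worst case expected squared error at least $\sigma^2(N-1)$, and the theorem is optimal up to the polylogarithmic factor. The entries of $\Theta$ may be arbitrarily large, and the factors need not be generic or identifiable. The approximation term has coefficient one, which matters when the min-plus model is only a reduced description of the network.

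In Section 5 we treat networks in which a route may use several hubs, a model for which [8] leaves the inverse problem open. We also treat partially observed matrices. The appendix proves two limitations. For $d\ge7$ the estimate cannot be returned in factored form unless NP = RP. Under the planted clique conjecture the dependence on $d$ cannot be made polynomial, although it is polynomial for maximum likelihood.

The closest statistical results that we know concern more general matrices. We quote them as mean squared error per entry for $n=m$, where Theorem 1.3 gives $n^{-1}$ up to logarithms.

- For bounded Lipschitz kernels in $d$ latent variables, singular value thresholding [5] achieves order $n^{-2/(d+2)}$ [23].
- Matrices in $\mathcal F_2$ are permuted Monge matrices. For these, Hütter, Mao, Rigollet and Robeva [9] obtain order $n^{-3/4}$ in polynomial time, with a constant that grows with the variation of the matrix.
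- For permuted isotonic matrices, faster rates have been obtained by refining partitions of the rows and columns [17, 13, 18].

We take the idea of iterative refinement from this last line of work. Its methods rely on monotonicity along a hidden order, which is unavailable here.

Our argument has three steps. Section 2 shows that a matrix in $\mathcal F_d$ splits into rectangles of small total perimeter on which it has the form $u_i+v_j$, and that such rectangles can be recognized from four columns. Section 3 uses a linear program to find approximate versions of these rectangles from any rough estimate, without finding the factors. Section 4 uses them in a convex program that improves the estimate, and iterates.

## 2 Geometry of low-rank min-plus matrices

Put $\ell=\lceil\log_2N\rceil+1$. We write $\lesssim$ for inequality up to a constant depending only on $d$. A matrix is *additive* if its entries have the form $u_i+v_j$. Factor rank at most $d$ is preserved by taking submatrices and by adding additive matrices.

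A *rectangle* is a set $I\times J$ of positions. A family of rectangles has *load* at most $\Lambda$ if every row and every column meets at most $\Lambda$ of them. For a function $g$ on a finite set $W$ we write $\operatorname{osc}_Wg=\max_Wg-\min_Wg$.

We use the nuclear norm $\|\cdot\|_*$, which is dual to the operator norm $\|\cdot\|_{\rm op}$, and the norm
$$\gamma_2(F)=\min_{F=UV^\top}\ \max_i\|U(i,:)\|_2\,\max_j\|V(j,:)\|_2 .$$
Both can be expressed by semidefinite programs. For matrices $F,Z$ indexed by $I\times J$,
$$\|F\|_*\le\sqrt{|I||J|}\,\gamma_2(F),\qquad \langle Z,F\rangle\le2\gamma_2(F)\max_{u,v}u^\top Zv,\tag{1}$$
where $u,v$ range over sign vectors. The first bound follows from $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. The second is Grothendieck's inequality; see [21] for its use in matrix estimation.

### 2.1 Additive rectangles

A *comparison* is a set $\{(i,j):u_i+v_j>0\}$, or the same with $\ge$. Its complement is a comparison. Its rows, viewed as sets of columns, are nested, and so are its columns. The next lemma is the standard range tree decomposition [2]; for the connection with $\gamma_2$ see [16].

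**Lemma 2.1.** *An intersection of $r$ comparisons is a disjoint union of rectangles of load at most $\ell^r$, and its indicator matrix has $\gamma_2$ norm at most $\ell^r$. For $M\in\mathcal F_d$, the positions can be partitioned into rectangles of load at most $d\ell^{d-1}$, on each of which $M$ is additive.*

*Proof.* Rank the $N$ numbers $u_i$ and $-v_j$, breaking ties suitably. A comparison then reads $x_i>y_j$, for distinct integers in $\{0,\dots,N-1\}$ written in binary with equal length. For each binary word $\omega$, take the rectangle whose rows have prefix $\omega1$ and whose columns have prefix $\omega0$. These partition the comparison with load at most $\ell$.

Intersecting $r$ such families gives the first claim. The incidence matrices of rows and of columns with rectangles factor the indicator matrix, which bounds $\gamma_2$. Finally, the positions at which $k$ is the first minimizer of $a_{ik}+b_{kj}$ form an intersection of $d-1$ comparisons. ∎

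### 2.2 Large entries

The next lemma says that the large entries of a low-rank min-plus matrix cannot be thinly scattered. Absolute values and positive parts are taken entrywise.

**Lemma 2.2.** *Let $G$ have factor rank at most $d$ and size at most $n\times m$, and let $h>0$. Then $G=F+S$, with*
$$\gamma_2(F)\le9h\ell^d,\qquad\|S\|_*\lesssim\ell^{3d+1/2}\,\big\|(|G|-h)_+\big\|_F .$$

*Proof.* Write $G=A\boxtimes B$. Let $F$ be $G$ clipped to $[-3h,3h]$, and let $S=G-F$. Entrywise,
$$F=-3h+\int_{-3h}^{3h}\mathbf 1\{G>t\}\,dt,\qquad S=3\int_h^\infty\big(\mathbf 1\{G>3t\}-\mathbf 1\{G<-3t\}\big)\,dt .$$
Each set $\{G>t\}$ is an intersection of $d$ comparisons, so Lemma 2.1 gives the bound on $F$.

Let $\nu(t)$ be the number of entries with $|g_{ij}|\ge t$. We claim that, for $t>0$,
$$\|\mathbf 1\{G<-3t\}\|_*+\|\mathbf 1\{G>3t\}\|_*\lesssim\ell^{3d}\sqrt{\nu(t)}.\tag{2}$$
The *degree* of a row or column in a set of positions is the number of its positions in that set. Degrees fall into at most $\ell$ classes $\{0\},[1,2),[2,4),\dots$.

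*Negative entries.* The set $\{G<-3t\}$ is the union of the comparisons $\Psi_k=\{a_{ik}+b_{kj}<-3t\}$. Group the rows by their degree class in $\Psi_k$. By nestedness, the part of $\Psi_k$ in one group lies in a rectangle of area at most $2|\Psi_k|\le2\nu(t)$. The set $\Psi_k\setminus\bigcup_{k'<k}\Psi_{k'}$ is an intersection of at most $d$ comparisons. By Lemma 2.1 and (1), its indicator has nuclear norm at most $\ell^{d+1}\sqrt{2\nu(t)}$. Summing over $k$ bounds the first term of (2).

*Positive entries.* Let $\Phi_k=\{a_{ik}+b_{kj}<t\}$. Group the rows, and separately the columns, by their degree classes in all of $\Phi_1,\dots,\Phi_d$. This divides the matrix into at most $\ell^{2d}$ cells. Suppose that the cell $I\times J$ contains a position $(i,j)$ with $g_{ij}>3t$.

Fix $k$, and let $x$ and $y$ be the degrees of row $i$ and column $j$ in $\Phi_k$. If $(i,j')$ and $(i',j)$ belong to $\Phi_k$, then
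$$g_{i'j'}\le(a_{ik}+b_{kj'})+(a_{i'k}+b_{kj})-(a_{ik}+b_{kj})<-t .$$
Hence $xy\le\nu(t)$. By nestedness, $\Phi_k\cap(I\times J)$ occupies at most $2x$ columns and $2y$ rows, so it has at most $4\nu(t)$ elements. A position outside every $\Phi_k$ has entry at least $t$. It follows that $|I||J|\le(4d+1)\nu(t)$.

By Lemma 2.1 and (1), each cell contributes at most $\ell^d\sqrt{(4d+1)\nu(t)}$ to the second term of (2). This proves the claim.

Finally, let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the absolute values of the entries. By Cauchy–Schwarz,
$$\int_h^\infty\!\sqrt{\nu(t)}\,dt=\sum_r(g_{(r)}-h)_+\big(\sqrt r-\sqrt{r-1}\big)\le\big\|(|G|-h)_+\big\|_F\Big(\sum_{r\le nm}\frac1r\Big)^{1/2}.$$
Together with (2), this bounds $\|S\|_*$. ∎

Letting $h\to0$ gives $\|G\|_*\lesssim\ell^{3d+1/2}\|G\|_F$. In this respect, bounded min-plus rank behaves like polylogarithmic classical rank.

### 2.3 Witness columns

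We use the following theorem of Bárány and Lehel [1]. *Every finite set $V\subset\mathbb R^d$ can be covered by a number of boxes that is bounded in terms of $d$ alone, each being the smallest closed axis-parallel box containing some two points of $V$.* The two points may coincide.

**Lemma 2.3.** *There is an integer $c_d$ with the following property. Let $(b_{kj})_{k\le d}$, for $j\in J$, be finitely many vectors, and put $g_a(j)=\min_k(a_k+b_{kj})$ for $a\in\mathbb R^d$. Then $J$ has a partition into at most $c_d$ classes $J'$, each with witnesses $W=\{w_1,w_2,w_3,w_4\}\subseteq J$, not necessarily distinct, such that*
$$|g_a(j)-g_a(w_1)|\le2\operatorname{osc}_Wg_a\qquad\text{for all }a\in\mathbb R^d,\ j\in J'.$$

*Proof.* Partition $J$ into boundedly many parts, each contained in the box spanned by the vectors of some $w_1,w_2\in J$. In one part, put $\mu_k=\min\{b_{kw_1},b_{kw_2}\}$ and $\delta_k(j)=b_{kj}-\mu_k\ge0$. Split the part into at most $d!$ pieces, so that within a piece one ordering of the indices $k$ sorts every vector $\delta(j)$ increasingly. Apply the covering theorem again within each piece. This produces classes $J'$, each contained in the box of two members $w_3,w_4$ of its piece.

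Fix $a$. Put $t=\operatorname{osc}_Wg_a$ and
$$c=\min_k(a_k+\mu_k)=\min\{g_a(w_1),g_a(w_2)\},\qquad\alpha_k=a_k+\mu_k-c\ge0 .$$
Throughout the part, $g_a(j)=c+\min_k(\alpha_k+\delta_k(j))\ge c$. So all four witness values lie in $[c,c+t]$.

Let $k^*$ be the first index in the ordering with $\alpha_{k^*}\le t$. For $w\in\{w_3,w_4\}$, some $k$ satisfies $\alpha_k+\delta_k(w)\le t$, and so $\delta_{k^*}(w)\le\delta_k(w)\le t$. The box condition now gives $\delta_{k^*}(j)\le t$ for every $j\in J'$. Thus $g_a(j)\in[c,c+2t]$. ∎

## 3 Localization

Set $\Lambda_0=d\,c_d\,\ell^{d+1}$ and $\Lambda=48\ell\Lambda_0$. A *layout* is an ordered list of nonempty rectangles $R_r=I_r\times J_r$ that covers all positions and has load at most $\Lambda$. Define
$$\Omega_r=R_r\setminus\bigcup_{r'<r}R_{r'},\qquad p_r=|I_r|+|J_r| .$$
The sets $\Omega_r$ partition the positions, and $\sum_rp_r\le\Lambda N$. A layout $\mathcal L$ determines a norm
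$$\|Z\|_{\mathcal L}=\sum_r\sqrt{p_r}\,\min\Big\{\sqrt{|\Omega_r|}\,\gamma_2(F)+\|S\|_*\ :\ F,S\in\mathbb R^{I_r\times J_r},\ F+S=Z\text{ on }\Omega_r\Big\}.$$
The following theorem encloses the part of $\mathcal F_d$ near any given matrix in a small ball of such a norm.

**Theorem 3.1.** *There is a number $1\le L\lesssim\ell^{4d+5/2}$ with the following property. Given any $X\in\mathbb R^{n\times m}$ and $\tau>0$, Algorithm 1 returns, in expected polynomial time, a layout $\mathcal L$ and a matrix $P$ such that*
$$\|M-P\|_{\mathcal L}\le L\sqrt N\,\big(\|X-M\|_F+\tau\big)\qquad\text{for every }M\in\mathcal F_d .$$

### 3.1 A covering program

Fix a trial radius $E>0$. The *levels* are the $\ell$ numbers $4E2^{-r}$, for $0\le r<\ell$. The smallest is at most $4E/N$. A *template* $t$ consists of columns $W=(w_1,\dots,w_4)$, a row $i_0$ and a level $h_t$. Its admitted rows and its column costs are
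$$U_t=\Big\{i:\operatorname{osc}_{w\in W}(x_{iw}-x_{i_0w})\le h_t\Big\},\qquad q_{tj}=\min_{v\in\mathbb R}\sum_{i\in U_t}\big(|x_{ij}-x_{iw_1}-v|-3h_t\big)_+^2 .$$
Let $v_{tj}$ attain this minimum, and put $Q=1200\Lambda_0E^2$. We seek nonnegative numbers $y_{ti}$, $y'_{tj}$ and $z_{tij}$, where $i\in U_t$, such that
$$\begin{aligned}
&z_{tij}\le y_{ti},\qquad z_{tij}\le y'_{tj},\qquad\sum_tz_{tij}=1,\\
&\sum_ty_{ti}\le\Lambda_0,\qquad\sum_ty'_{tj}\le\Lambda_0,\\
&\sum_{t,i,j}h_t^2z_{tij}+\sum_{t,j}q_{tj}y'_{tj}\le Q .
\end{aligned}\tag{3}$$
The constraints in the first two lines are imposed for all values of their free indices. This is a linear program with $O(\ell N^7)$ variables and constraints.

**Lemma 3.2.** *If some $M\in\mathcal F_d$ satisfies $\|X-M\|_F\le E$, then (3) is feasible.*

*Proof.* Write $M=A\boxtimes B$ and $e_{ij}=x_{ij}-m_{ij}$. Let $\beta_j$ be the least of the numbers $E^22^{-r}$, for $0\le r<\ell$, that is at least $\sum_ie_{ij}^2$. Then $\beta_j\le2\sum_ie_{ij}^2+E^2/N$, so $\sum_j\beta_j\le3E^2$. We refine the partition from Lemma 2.1 three times.

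First, split the columns of each rectangle according to $\beta_j$. On a resulting rectangle $I\times J$ we have $m_{ij}=u_i+v_j$, and $\beta_j$ has a constant value $\beta$.

Second, split $J$ by Lemma 2.3, applied to the vectors $(b_{kj}-v_j)_k$. Fix a class $J'$ with witnesses $W$. For every row $i$ of the whole matrix, the lemma applies to the function $g_i(j)=m_{ij}-v_j$ on $J$. Put $\varepsilon_i=\max_{w\in W}|e_{iw}|$. Then $\varepsilon_i\le E$ and $\sum_{i=1}^n\varepsilon_i^2\le4\beta$. Let $i_0$ minimize $\varepsilon_i$ over $I$.

Third, split $I$ according to the least level $h(i)$ that is at least $4\varepsilon_i$. Give a resulting nonempty piece $I'\times J'$, of level $h$, the template $t=(W,i_0,h)$. Note that $\varepsilon_{i_0}\le h/4$.

The pieces have load at most $d\ell^{d-1}\cdot\ell\cdot c_d\cdot\ell=\Lambda_0$. Since $g_{i_0}$ is constant on $J$, every row $i$ satisfies
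$$\Big|\operatorname{osc}_{w\in W}(x_{iw}-x_{i_0w})-\operatorname{osc}_Wg_i\Big|\le2\varepsilon_i+2\varepsilon_{i_0}.\tag{4}$$
For $i\in I'$ the function $g_i$ is also constant, so (4) shows that $I'\subseteq U_t$. For any $i\in U_t$, it shows that $\operatorname{osc}_Wg_i\le3h/2+2\varepsilon_i$. Lemma 2.3 then gives, for $j\in J'$,
$$|x_{ij}-x_{iw_1}-(v_j-v_{w_1})|\le3h+5\varepsilon_i+|e_{ij}| .$$
Therefore $q_{tj}\le(10\sqrt\beta+\sqrt\beta)^2=121\beta_j$.

Let $y_{ti}$ and $y'_{tj}$ count the pieces with template $t$ that meet row $i$ and column $j$ respectively. Let $z_{tij}$ indicate that the piece containing $(i,j)$ has template $t$. The first two lines of (3) hold, and the column costs total at most $363\Lambda_0E^2$.

For the level costs, use $h(i)\le\max\{8\varepsilon_i,4E/N\}$. The pieces inside $I\times J'$ contribute
$$|J'|\sum_{i\in I}h(i)^2\le256\sum_{j\in J'}\beta_j+16E^2\,\frac{|I||J'|}{N^2}.$$
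These contributions total at most $768\Lambda_0E^2+4E^2$, so the last line of (3) holds. ∎

### 3.2 Rounding

We apply randomized rounding [19] to a solution of (3). Draw independent exponential variables $\xi_t$ of rate $8\ell$, and set
$$I_t=\{i\in U_t:y_{ti}\ge\xi_t\},\qquad J_t=\{j:y'_{tj}\ge\xi_t\}.$$
Call the draw *successful* if the following conditions hold.

1. Each $(i,j)$ lies in some $I_t\times J_t$ with $h_t^2\le2\sum_{t'}h_{t'}^2z_{t'ij}$.
2. The rectangles have load at most $\Lambda$.
3. $\sum_t\sum_{j\in J_t}q_{tj}\le32\ell Q$.

The templates allowed in the first condition carry at least half of the mass $\sum_tz_{tij}=1$. So that condition fails at a given position with probability at most $e^{-4\ell}\le(2N)^{-4}$. The number of sets $I_t$ containing a given row is a sum of independent indicators with mean at most $8\ell\Lambda_0=\Lambda/6$. By Chernoff's bound it exceeds $\Lambda$ with probability at most $2^{-\Lambda}$, and the same holds for columns. By Markov's inequality the third condition fails with probability at most $1/4$. Thus a draw is successful with probability at least $1/2$.

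> **Algorithm 1 (Localization).** Input: $X$ and $\tau$.
>
> 1. Try $E=\tau,2\tau,4\tau,\dots$ until (3) is feasible, and compute a solution.
> 2. Repeat the draw until it is successful.
> 3. List the nonempty rectangles $I_t\times J_t$ in order of increasing level. This is $\mathcal L$.
> 4. If $R_r$ comes from template $t$, define $(P_r)_{ij}=x_{iw_1}+v_{tj}$ on $R_r$.
> 5. Return $\mathcal L$ and the matrix $P$ that agrees with $P_r$ on each $\Omega_r$.

*Proof of Theorem 3.1.* By Lemma 3.2, the first step ends with $E\le\tau+2\|X-M\|_F$ for every $M\in\mathcal F_d$. Taking $M=0$ bounds the number of trials, and the claim on the running time follows.

Let $h_r$ be the level of $R_r$, and let $q_r$ be the sum of its column costs. The three success conditions and the order of the rectangles give
$$\sum_rh_r^2|\Omega_r|\le2Q,\qquad\sum_r\|(X-M)|_{R_r}\|_F^2\le\Lambda\|X-M\|_F^2,\qquad\sum_rq_r\le32\ell Q .$$
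Since $P_r$ is additive, $G_r=M|_{R_r}-P_r$ has factor rank at most $d$. By the definition of the column costs,
$$\big\|(|G_r|-3h_r)_+\big\|_F\le\sqrt{q_r}+\|(X-M)|_{R_r}\|_F .$$
Apply Lemma 2.2 to $G_r$ with $h=3h_r$, and then use Cauchy–Schwarz:
$$\begin{aligned}
\|M-P\|_{\mathcal L}&\lesssim\ell^{3d+1/2}\sum_r\sqrt{p_r}\,\Big(h_r\sqrt{|\Omega_r|}+\sqrt{q_r}+\|(X-M)|_{R_r}\|_F\Big)\\
&\lesssim\ell^{3d+1/2}\sqrt{\Lambda N}\,\sqrt\Lambda\,\big(E+\|X-M\|_F\big).
\end{aligned}$$
As $\Lambda\lesssim\ell^{d+2}$, this is the required bound. ∎

## 4 Denoising

For a layout $\mathcal L$ and a matrix $Z$, let $Z_r$ be the matrix on $R_r$ that agrees with $Z$ on $\Omega_r$ and vanishes elsewhere. We call $Z$ *$\tau$-quiet* if, for every $r$ and all sign vectors $u,v$,
$$u^\top Z_rv\le\frac\tau2\sqrt{p_r|\Omega_r|},\qquad\|Z_r\|_{\rm op}\le\tau\sqrt{p_r}.\tag{5}$$
By (1), such a matrix satisfies $\langle Z,\Delta\rangle\le\tau\|\Delta\|_{\mathcal L}$ for every $\Delta$.

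> **Algorithm 2 (Denoising).** Input: $C$, $\tau$ and an initial matrix $X_0$.
>
> For $t=1,\dots,\ell$:
>
> 1. Apply Algorithm 1 to $X_{t-1}$ and $\tau$, obtaining $\mathcal L$ and $P$.
> 2. Set $X_t=\arg\min_Z\ \tfrac12\|C-Z\|_F^2+\tau\|Z-P\|_{\mathcal L}$.
>
> Return $X_\ell$.

The first half of the next proof follows the argument for sharp oracle inequalities in [12].

**Lemma 4.1.** *Suppose that, in every round, $C-\Theta$ is within Frobenius distance $\rho$ of a matrix that is $\tau$-quiet for that round's layout. The matrix $C$ may change between rounds. Put $\eta=\max\{4\tau L\sqrt N,\rho\}$. Then*
$$\|X_\ell-\Theta\|_F\le\inf_{M\in\mathcal F_d}\|M-\Theta\|_F+4\eta+\frac{\|X_0-\Theta\|_F}{2N}.$$

*Proof.* Fix $M\in\mathcal F_d$. Put $w=\|M-\Theta\|_F$ and $\Delta=X_t-M$. The first-order optimality condition and the hypothesis give
$$\langle X_t-C,\Delta\rangle\le\tau\|M-P\|_{\mathcal L}-\tau\|X_t-P\|_{\mathcal L},\qquad\langle C-\Theta,\Delta\rangle\le\tau\|\Delta\|_{\mathcal L}+\rho\|\Delta\|_F .$$
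Adding these and using the triangle inequality,
$$\langle X_t-\Theta,\Delta\rangle\le2\tau\|M-P\|_{\mathcal L}+\rho\|\Delta\|_F .$$
Twice the left side equals $\|X_t-\Theta\|_F^2+\|\Delta\|_F^2-w^2$. Hence
$$\|X_t-\Theta\|_F^2\le w^2+4\tau\|M-P\|_{\mathcal L}+\rho^2 .$$

Let $x_t=(\|X_t-\Theta\|_F-w)_+$, so that $\|X_{t-1}-M\|_F\le2w+x_{t-1}$. Since $\tau\le\eta$, Theorem 3.1 gives
$$\|X_t-\Theta\|_F^2\le w^2+\eta(2w+x_{t-1}+\eta)+\eta^2\le\big(w+\tfrac12x_{t-1}+2\eta\big)^2 .$$
Thus $x_t\le x_{t-1}/2+2\eta$. The result follows because $2^\ell\ge2N$. ∎

The layouts depend on the noise, so we control the noise for all layouts at once.

**Lemma 4.2.** *Let $\zeta$ be as in Theorem 1.3, and set*
$$\tau^2=8\sigma^2\ln(36\Lambda N),\qquad\rho^2=2\sigma^2(\Lambda N+2)\ln(\Lambda N+1).$$
*With probability at least $1-(\Lambda N+1)^{-2}$, for every layout, $\zeta$ is within Frobenius distance $\rho$ of a $\tau$-quiet matrix.*

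*Proof.* Fix a layout. A union bound over sign vectors shows that the first condition in (5) fails for $\zeta_r$ with probability at most $2^{p_r}\exp(-\tau^2p_r/8\sigma^2)$. The operator norm is at most twice the maximum of $u^\top\zeta_rv$ over $1/4$-nets of the two unit spheres. So the second condition fails with probability at most $9^{p_r}\exp(-\tau^2p_r/8\sigma^2)$. Both bounds are at most $1/(4\Lambda N)$, and there are at most $\Lambda N$ rectangles. Thus $\zeta$ is quiet with probability at least $1/2$.

The distance to the set of quiet matrices is a 1-Lipschitz function, and we have just shown that zero is a median. By Gaussian concentration it exceeds $\rho$ with probability at most $\exp(-\rho^2/2\sigma^2)$.

A layout is specified by listing, for each row and each column, at most $\Lambda$ indices from $\{1,\dots,\Lambda N\}$. There are therefore at most $(\Lambda N+1)^{\Lambda N}$ layouts, and a union bound completes the proof. ∎

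*Proof of Theorem 1.3.* Run Algorithm 2 with $X_0=C$ and with $\tau$ from Lemma 4.2. Gaussian concentration gives $\|\zeta\|_F\le2\sigma N$, except with probability $e^{-9N^2/8}$. This bound and the conclusion of Lemma 4.2 hold together with probability at least $1-N^{-2}$. We have $\tau\lesssim\sigma\sqrt\ell$ and $\rho\lesssim\sigma\ell^{(d+3)/2}\sqrt N$. Lemma 4.1 therefore applies with $\eta\lesssim\sigma\ell^{4d+3}\sqrt N$, which gives the error bound.

Each of the $\ell$ rounds uses Algorithm 1 and one semidefinite program. Their sizes are polynomial, with exponents independent of $d$. The objective in Algorithm 2 is strongly convex, so a rational matrix within distance $\tau$ of its minimizer can be found in polynomial time. Using that matrix adds $\tau$ to the recurrence for $x_t$ and changes only the constant. ∎

## 5 Network structure analysis

### 5.1 Routes through several hubs

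Consider a connected undirected network with nonnegative edge lengths and $n\ge2$ terminals. Suppose that there are $d$ vertices, the hubs, such that every path between distinct terminals meets a hub. The bipartite network of [8, Example 1.4] has this form. Let $\theta_{ij}$ be the distance between terminals $i$ and $j$.

**Corollary 5.1.** *Suppose that each $\theta_{ij}$, for $i<j$, is observed with independent $\mathcal N(0,\sigma^2)$ noise. Let $d$ be fixed and $\sigma$ known, while the network is unknown. In expected polynomial time one can compute estimates such that, with probability at least $1-1/n$,*
$$\sum_{i<j}(\hat\theta_{ij}-\theta_{ij})^2\lesssim\sigma^2n(\log n)^{8d+7}.$$

*Proof.* If $a_{ik}$ is the distance from terminal $i$ to hub $k$, then $\theta_{ij}=\min_k(a_{ik}+a_{jk})$ for $i\ne j$. Label the terminals $0,\dots,n-1$. Each of the $\lceil\log_2n\rceil$ binary digits divides them into two nonempty sets. The distances between these sets form a matrix in $\mathcal F_d$ with $N=n$, observed with independent noise. Apply Theorem 1.3 to each of these matrices, and estimate each pair from the first digit that separates it. ∎

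### 5.2 Partial observations

**Theorem 5.2.** *Fix $d$, and let $\Theta\in\mathbb R^{n\times m}$ and $N\le s\le nm$. Suppose that we receive $s$ independent, identically distributed triples $(i,j,c)$, where $(i,j)$ is a uniform position, $\mathbb E[c\mid i,j]=\theta_{ij}$, and $|c|\le\Gamma$ for a known $\Gamma$. In expected polynomial time one can compute $\hat\Theta$ such that, with probability at least $1-N^{-2}$,*
$$\frac{\|\hat\Theta-\Theta\|_F}{\sqrt{nm}}\le\inf_{M\in\mathcal F_d}\frac{\|M-\Theta\|_F}{\sqrt{nm}}+K'_d\,\Gamma(\log N)^{4d+4}\sqrt{\frac Ns},$$
*where $K_d'$ depends only on $d$.*

*Proof.* Form $\ell$ batches of $s_0=\lfloor s/\ell\rfloor\ge s/(2\ell)$ samples, and put $\pi=s_0/(nm)$. Run Algorithm 2 from $X_0=0$, with $\tau$ a sufficiently large multiple, depending on $d$, of $\Gamma\ell/\sqrt\pi$.

In round $t$, call $\Omega_r$ *thin* if $|\Omega_r|<p_r/\pi$. For this round, take $C$ to be zero on the thin sets. Elsewhere take it to be $\pi^{-1}\sum c\,\mathbf e_i\mathbf e_j^\top$, summed over batch $t$. The layout is independent of this batch, and we condition on it.

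On the thin sets, $C-\Theta$ has Frobenius norm at most $\rho=\Gamma\sqrt{\Lambda N/\pi}$. Let $Z$ be the remaining part of $C-\Theta$, which has mean zero. We show that $Z$ is quiet.

We use Bernstein's inequality in the following form [22, Theorem 1.6]. Let $Y_k$ be independent centred $a\times b$ matrices of operator norm at most $R$, and let $V$ bound the operator norms of $\sum\mathbb EY_kY_k^\top$ and $\sum\mathbb EY_k^\top Y_k$. Then $\|\sum Y_k\|_{\rm op}=O(\sqrt{V\lambda}+R\lambda)$, except with probability $(a+b)e^{-\lambda}$.

If $\Omega_r$ is not thin, then $p_r^2\ge|\Omega_r|\ge p_r/\pi$. Both $u^\top Z_rv$, for fixed sign vectors, and $Z_r$ are sums of the above kind with $R=2\Gamma/\pi$. We may take $V=\Gamma^2|\Omega_r|/\pi$ for the first and $V=\Gamma^2p_r/\pi$ for the second. Choose $\lambda$ to be a large multiple of $p_r\ell$ and of $\ell$ respectively. Then
$$u^\top Z_rv\lesssim\Gamma\ell\sqrt{p_r|\Omega_r|/\pi},\qquad\|Z_r\|_{\rm op}\lesssim\Gamma\ell\sqrt{p_r/\pi},$$
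simultaneously for all sign vectors, rectangles and rounds, with probability at least $1-N^{-2}$. This is (5).

Lemma 4.1 now applies with $\eta\lesssim\Gamma\ell^{4d+7/2}\sqrt{N/\pi}$ and $\|X_0-\Theta\|_F\le\Gamma N$. It remains to substitute $1/\pi\le2\ell nm/s$. ∎

## Discussion

For fixed rank, the two tasks in Problem 1.1 have very different complexity. Finding edge lengths that explain the data is hard for $d\ge7$, even at a very high signal-to-noise ratio. Finding the distances that those edges produce can be done in polynomial time, at almost the best possible accuracy.

Algorithm 2 is not yet a practical method. The linear program is large, and the constant from the box covering theorem is enormous. Two questions remain. Can the same error be reached in time close to the size of the matrix? And can the factor $(\log N)^{O(d)}$ be replaced by a function of $d$ times a fixed power of $\log N$? Theorem A.2 indicates that such a function would have to be at least exponential.

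## Appendix

Here $\sigma=1$. As usual, algorithms read their Gaussian inputs to polynomially many bits.

### A.1 Hardness of returning the factors

**Theorem A.1.** *Fix $d\ge7$ and $c>0$. Suppose that a randomized polynomial-time algorithm, for every $\Theta\in\mathcal F_d$ in Problem 1.1, returns factors $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{d\times m}$ with $\|A\boxtimes B-\Theta\|_F\le N^c$, with probability at least $2/3$. Then NP = RP.*

*Proof.* We may take $c$ to be an integer. By [20], it is NP-complete to decide whether an integer matrix $Z$ belongs to $\mathcal F_d$. Run the algorithm on $2N^{c+1}Z+\zeta$, and divide its factors by $2N^{c+1}$. Accept if their product is within $\varepsilon=1/(2N)$ of $Z$ in every entry. If $Z\in\mathcal F_d$, we accept with probability at least $2/3$.

Conversely, suppose that we accept with factors $A,B$. We adapt the rounding in [20, Lemma 2.2]. Since $2n\varepsilon<1$, for each $k$ there is a shift $\phi_k$ such that every $a_{ik}+\phi_k$ has fractional part $f_{ik}\in(\varepsilon,1-\varepsilon)$. Put $a'_{ik}=\lfloor a_{ik}+\phi_k\rfloor$ and $b'_{kj}=\lceil b_{kj}-\phi_k\rceil$. Then
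$$a'_{ik}+b'_{kj}=\lceil a_{ik}+b_{kj}-f_{ik}\rceil .$$
This is at least $z_{ij}$ for every $k$. It is at most $z_{ij}$ when $k$ minimizes $a_{ik}+b_{kj}$. Thus $Z=A'\boxtimes B'\in\mathcal F_d$. ∎

### A.2 Dependence on the rank

We use the planted clique conjecture in the following form; see for example [14]. For every fixed $\epsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(2n,1/2)$ from the same graph with a uniformly placed clique of size $\lfloor n^{1/2-\epsilon}\rfloor$, with error probabilities summing to at most $1/3$ for all large $n$.

**Theorem A.2.** *Assume this conjecture. Fix $\alpha\in(0,1]$, and let $m=n$ and $d=\lfloor\alpha\log_2n\rfloor$. No randomized polynomial-time estimator for Problem 1.1 satisfies*
$$\|\hat\Theta-\Theta\|_F^2\le2^{d/4096}\,n$$
*with probability at least $3/4$, for all $\Theta\in\mathcal F_d$ and all large $n$.*

For comparison, the first minimizing indices in $A\boxtimes B$ are determined by fewer than $d^2$ rankings of $N$ numbers. So $\mathcal F_d$ lies in a union of at most $N^{d^2N}$ linear spaces of dimension at most $dN$. The maximum likelihood error is at most twice the largest projection of $\zeta$ onto the span of $\Theta$ and one of these spaces. Its square is therefore $O(d^2N\log N)$ with high probability.

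The proof embeds a model with many small communities, which is known to be hard for low-degree estimators [4]. It uses the fact that matrices resembling the identity have logarithmic factor rank; compare [6, Proposition 2.2]. The passage from edges to Gaussians follows [15, 3].

*Proof.* Suppose that such an estimator exists. Put
$$\gamma=\alpha/2048,\qquad K=\lceil n^\gamma\rceil,\qquad\kappa=\lfloor n^{1/2-\gamma/8}\rfloor,\qquad\mu=1/(2\ln n).$$
Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $\ln n$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Both can be sampled by rejection.

*The test.* Given a graph on $2n$ vertices, add cliques on independent uniform $\kappa$-sets $S_2,\dots,S_K$. Take the adjacency matrix between the first and the last $n$ vertices, and replace each bit $b$ by an independent sample from $f_b$. Run the estimator, and set $H=\{(i,j):\hat\theta_{ij}>\mu/2\}$.

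For each position $(i,j)$, form
$$I'=\{i':(i',j)\in H\},\qquad J'=\{j':(i,j')\in H\}.$$
Accept if, for some position, both sets have size at least $\kappa/4$ and the original graph has density at least $3/4$ between them.

*No planted clique.* The probability that any two such sets exist is at most $\sum_{a,b\ge\kappa/4}n^{a+b}e^{-ab/8}=o(1)$.

*A planted clique $S_1$.* Let $U$ be the set of positions whose two vertices lie in a common $S_k$, and let $\Theta=\mu\mathbf 1_U$. Given $S_1,\dots,S_K$, the estimator's input is within total variation distance $o(1)$ of $\Theta+\zeta$. We may analyse the latter experiment, which is symmetric in the $K$ sets. Since $K\kappa/(2n)\le n^{-1/4}$, with probability $1-o(1)$ no vertex belongs to more than four of the sets.

In that event, $\Theta\in\mathcal F_d$ for large $n$. To see this, call $k$ a label of each vertex in $S_k$. For $T\subseteq\{1,\dots,K\}$, consider the rectangle formed by the rows with all their labels in $T$ and the columns with no label in $T$. It avoids $U$. For a uniform $T$, it contains a given position outside $U$ with probability at least $2^{-8}$.

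There are at most $(K+1)^8$ pairs of label sets, so $\lceil2048\ln(K+1)\rceil$ such rectangles suffice to cover the complement of $U$. Use one term of the factorization for each rectangle, with factor entries $0$ on its rows and columns and $\mu$ elsewhere. Add one constant term $\mu$. The resulting product is $\Theta$, and it has $\alpha\ln n+O(1)\le d$ terms.

Therefore, with probability at least $3/4-o(1)$,
$$|H\triangle U|\le4\mu^{-2}n^{1+\gamma/2}=o(K\kappa^2).$$
Let $e(v)$ count the elements of $H\triangle U$ in the row or column of vertex $v$. On the same event, $\sum_k\sum_{v\in S_k}e(v)\le8|H\triangle U|$. By symmetry and Markov's inequality, $\sum_{v\in S_1}e(v)\le10^{-4}\kappa^2$ with probability at least $3/4-o(1)$.

With probability $1-o(1)$, each side of the bipartition contains at least $\kappa/3$ vertices of $S_1$, of which at least $\kappa/4$ have no other label. So there are a row $i$ and a column $j$ in $S_1$ that have no other label and satisfy $e(i),e(j)\le\kappa/2500$. Their sets $I'$ and $J'$ each differ from the corresponding side of $S_1$ in at most $\kappa/2500$ vertices, and the test accepts.

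The two error probabilities sum to at most $1/4+o(1)$, contradicting the conjecture. ∎
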